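# How Long It Takes to Emulate Memory: A Gap Theorem for Shortest-Path Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a shortest-path game, player Min wants to reach a target while minimising a sum of integer weights, and may need memory to do so optimally. Monmege, Parreaux and Reynier proved that memoryless randomised strategies come arbitrarily close to the value. We ask how long the plays then last. For a game with finite values, let $T(\varepsilon)$ be the least worst-case expected number of steps of a memoryless $\varepsilon$-optimal strategy, where both optimality and the worst case range over all initial vertices. We show that $T(\varepsilon)\sim c\,\varepsilon^{-\kappa}$, and that the exponents $\kappa$ that occur are exactly $0$, $1$, and the rational numbers at least $2$. The complexity changes at the same place: for a fixed rational $\lambda$, deciding $\kappa\le\lambda$ takes polynomial time if $\lambda<2$ and the values are given, and is NP-complete if $\lambda\ge2$. One bit of memory with randomised updates removes the dependence on $\varepsilon$. In divergent weighted timed games, both gaps and rationality fail: the exponents $1/2$, $3/2$ and $\log 2/\log 6$ all occur.

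## 1. Introduction

Controller synthesis is commonly phrased as a game between a controller and its environment. A strategy of the controller becomes a program, so strategies with little memory are preferred. In several settings, memory can be exchanged for random choices. This has been studied for $\omega$-regular objectives [CdAH04], timed games [CHP08] and multi-dimensional quantitative objectives [CRR14].

Shortest-path games (SPGs) with weights of both signs are a basic instance. Player Min may need pseudo-polynomial memory to play optimally: she counts steps until she has collected enough negative weight, and then switches to a strategy that reaches the target [BGHM17]. Monmege, Parreaux and Reynier [MPR25] showed that a biased coin can replace the counter, with an arbitrarily small loss $\varepsilon$ in expected weight. They proved this for SPGs and for divergent weighted timed games (WTGs), and characterised the SPGs in which no loss is needed.

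Consider a vertex $u$ of Min and a vertex $f$ of Max. From $u$, Min goes to $f$ with weight $0$ or to the target with weight $1$. From $f$, Max goes to the target with weight $0$ or back to $u$ with weight $-1$. Both vertices have value $0$, since Min can afford to leave once Max has sent her back. Without memory, she must leave with some fixed probability $q>0$. As Max may stop at once, $\varepsilon$-optimality requires $q\le\varepsilon$. But Max may also keep sending her back, and the play then lasts $\Omega(1/\varepsilon)$ steps on average. With memory, three steps were enough.

This leads to our question: **how much time must Min spend to emulate memory up to $\varepsilon$?** The strategies of [MPR25] give a bound polynomial in $1/\varepsilon$ for each SPG with finite values. To our knowledge, the optimal growth rate has not been studied.

Let $T(\varepsilon)$ be the least worst-case expected length of a play under a memoryless $\varepsilon$-optimal strategy. As in [MPR25], optimality is required from every vertex. The worst case ranges over all initial vertices and all strategies of Max.

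**Theorem 1.1.** *Consider SPGs in which all values are finite and Min owns a vertex.*

1. *For each such game there are $c>0$ and $\kappa$ with $T(\varepsilon)\sim c\,\varepsilon^{-\kappa}$ as $\varepsilon\to0$.*
2. *The set of exponents $\kappa$ that occur is $\{0,1\}\cup(\mathbb Q\cap[2,\infty))$. Each occurs with weights in $\{-1,0,1\}$.*
3. *Fix a rational $\lambda$. If $\lambda<2$, then $\kappa\le\lambda$ is decidable in polynomial time, given the values of the game. If $\lambda\ge2$, the problem is NP-complete, even with weights in $\{-1,0,1\}$ and all values $0$.*

The gap between $0$ and $1$ is a simple quantitative form of the characterisation in [MPR25]. The gap between $1$ and $2$ is less expected, since probabilities such as $\sqrt\varepsilon$ are useful to Min and do produce every rational exponent above $2$. It has an explicit form: in a game with $n$ vertices, either $T(\varepsilon)=O(1/\varepsilon)$, or $T(\varepsilon)>(1-\varepsilon)/(n\varepsilon^2)$ for every $\varepsilon\in(0,1)$.

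The closest quantitative results concern concurrent games. There, Hansen, Koucký and Miltersen [HKM09] bound the smallest probability that an $\varepsilon$-optimal strategy must use. Frederiksen and Miltersen [FM13] show that probabilities given by monomials in $\varepsilon$ suffice in concurrent reachability games. We borrow the use of monomials from them, and the first item of Theorem 1.1 follows by the method of Puiseux expansions introduced in stochastic games by Bewley and Kohlberg [BK76]. Our contribution lies mainly in the other two items.

**Outline.** Section 2 recalls SPGs. Section 3 defines the duration of a strategy and treats strategies with one bit of memory. Section 4 shows that the exponent exists and describes it combinatorially. Section 5 proves the two gaps, Section 6 realises all other rational exponents, and Section 7 settles the complexity. Section 8 shows that the gaps and rationality fail in divergent WTGs.

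## 2. Shortest-path games

An *SPG* is a tuple $\langle L_{\mathsf{Max}},L_{\mathsf{Min}},\Delta,\mathsf{wt},L_T\rangle$. Its finite vertex set $L$ is partitioned into vertices of Max, vertices of Min, and targets. The edges $\Delta\subseteq(L\setminus L_T)\times L$ carry weights $\mathsf{wt}\colon\Delta\to\mathbb Z$, and every non-target vertex has an outgoing edge. We let $n=|L|$ and $k=|L_{\mathsf{Min}}|$.

The owner of the current vertex chooses the next edge. The weight of a play is the sum of its edge weights if it reaches $L_T$, and $+\infty$ otherwise. The *value* $\mathsf{dVal}(v)$ is the infimum of the weights that Min can guarantee from $v$ with deterministic strategies.

**From now on, all values are finite and $k\ge1$.** By [BGHM17], the values are then integers of polynomial bit-size, computable in pseudo-polynomial time. Moreover, $\mathsf{dVal}(u)$ is the minimum (for Min) or maximum (for Max) of $\mathsf{wt}(u,v)+\mathsf{dVal}(v)$ over the edges leaving $u$.

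**Lemma 2.1.** *In an arbitrary SPG, let $X\colon L\to\mathbb Z$ vanish on $L_T$, and let $r(u,v)=\mathsf{wt}(u,v)+X(v)-X(u)$. Then $X=\mathsf{dVal}$ if and only if:*

- *(a) $r\ge0$ on the edges of Min, $r\le0$ on the edges of Max, and every non-target vertex has an outgoing edge with $r=0$;*
- *(b) Min can force a visit to $L_T$ from every vertex when both players use only edges with $r=0$;*
- *(c) Min can force a visit to $L_T$ from every vertex in the whole game.*

*Proof.* A play from $v$ to $L_T$ has weight $X(v)$ plus the sum of $r$ along it.

For $X=\mathsf{dVal}$, (a) and (c) are immediate. Suppose that (b) fails on a non-empty set $Y$ of vertices. Let Max use edges with $r=0$, staying in $Y$ whenever he moves from $Y$. A play from $v\in Y$ to $L_T$ then contains an edge of Min with $r\ge1$. So Max guarantees $\mathsf{dVal}(v)+1$, a contradiction.

Conversely, (a) lets Max guarantee $X(v)$. Let $\sigma^1$ and $\sigma^2$ be memoryless deterministic strategies witnessing (b) and (c), and let $C=\max(1,\max r)$. Under $\sigma^1$, any $n$ consecutive edges include one with $r\le-1$, and none with $r>0$. Under $\sigma^2$, the play ends within $n$ steps. Following $\sigma^1$ for $n^2C$ steps and then $\sigma^2$ therefore guarantees $X(v)$. ∎

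We keep the notation $r$, $C$, $\sigma^1$, $\sigma^2$ for $X=\mathsf{dVal}$, and call $r$ the *reduced weight*. An edge is *tight* if $r=0$. The other edges of Min are *costly* ($r\ge1$), and the other edges of Max are *gifts* ($r\le-1$). A strategy of Max is *tight* if it uses no gift.

## 3. The duration of stochastic strategies

A memoryless strategy $\eta$ of Min gives a probability distribution $\eta(u,\cdot)$ on the edges leaving each $u\in L_{\mathsf{Min}}$.

**Definition 3.1.** The *duration* $\mathsf{dur}(\eta)$ of a strategy $\eta$ of Min is the supremum of the expected length of the play, over all initial vertices and strategies of Max. The strategy is *$\varepsilon$-optimal* if its duration is finite and, from every $v$ and against every strategy of Max, the expected weight is at most $\mathsf{dVal}(v)+\varepsilon$. We let
$$T(\varepsilon)=\inf\{\mathsf{dur}(\eta)\mid \eta\text{ is memoryless and }\varepsilon\text{-optimal}\}.$$

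For memoryless strategies, finite duration is equivalent to being *proper* in the sense of [MPR25]. Against such a strategy, Max has memoryless best responses both for the weight and for the length [BT91]. It thus makes no difference whether he is allowed memory.

### 3.1. Certificates

Consider the following conditions on functions $h,t\colon L\to\mathbb R_{\ge0}$ that vanish on $L_T$:

$$
\begin{aligned}
&\text{(H1)}&& h(u)\ge\textstyle\sum_v\eta(u,v)\,\big(r(u,v)+h(v)\big) &&\text{for }u\in L_{\mathsf{Min}},\\
&\text{(H2)}&& h(u)\ge h(v) &&\text{for tight edges }(u,v)\text{ of Max},\\
&\text{(D1)}&& t(u)\ge1+\textstyle\sum_v\eta(u,v)\,t(v) &&\text{for }u\in L_{\mathsf{Min}},\\
&\text{(D2)}&& t(u)\ge1+t(v) &&\text{for all edges }(u,v)\text{ of Max}.
\end{aligned}
$$

**Lemma 3.2.** *Let $\eta$ be memoryless, $\tau\in\mathbb R$ and $0<\varepsilon\le1$. Then $\mathsf{dur}(\eta)\le\tau$ if and only if some $t\le\tau$ satisfies (D1) and (D2). If the duration is finite, the following are equivalent:*

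1. *$\eta$ is $\varepsilon$-optimal;*
2. *from every vertex, the expected reduced weight against every tight strategy is at most $\varepsilon$;*
3. *some $h\le\varepsilon$ satisfies (H1) and (H2).*

*Proof.* If $\mathsf{dur}(\eta)\le\tau$, let $t(v)$ be the worst expected length from $v$. Conversely, summing (D1) and (D2) along a play $\rho$ from $v$ gives $\mathbb E[\min(|\rho|,j)]\le t(v)$ for every $j$.

Clearly 1 implies 2. Given 2, let $h(v)$ be the worst expected reduced weight from $v$ against tight strategies. It is non-negative, and its Bellman equations give 3. Given 3, every gift $(u,v)$ satisfies $r(u,v)+h(v)\le-1+\varepsilon\le h(u)$. Hence, against any strategy of Max, the reduced weight so far plus the current value of $h$ is a supermartingale. Its increments are bounded and the expected length is finite, so optional stopping gives 1. ∎

By (H1), every memoryless $\varepsilon$-optimal strategy has the following property:
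$$\text{at each vertex, the costly edges have total probability at most }\varepsilon.\tag{1}$$

### 3.2. Ladders and pits

All SPGs that we construct have a single target $\top$, and **every vertex of Max has an edge of weight $0$ to $\top$**, which we leave implicit. Edges announced as tight, costly or gifts have weights $0$, $1$ and $-1$ respectively. These names are justified by checking Lemma 2.1 for $X=0$.

A *ladder* of height $d$, with *exit* $z$ and *base* $f\in L_{\mathsf{Max}}$, consists of vertices $u_1,\dots,u_d$ of Min. It has costly edges $u_1\to\dots\to u_d\to z$ and a tight edge from each $u_i$ to $f$. It is entered at $u_1$. A *pit* of depth $d$ is a ladder of height $d$ whose base has a gift to $u_1$.

By (1), a memoryless $\varepsilon$-optimal strategy climbs a ladder with probability at most $\varepsilon^d$ per attempt. Max can therefore hold the play in a pit for at least $\varepsilon^{-d}$ expected steps. As the duration is finite, the play then leaves through the exit almost surely.

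Conversely, give each costly edge probability $\varepsilon\le1/2$. A stay in a pit then lasts $O(\varepsilon^{-d})$ expected steps. One attempt at a ladder, from any $u_i$, has expected weight at most $2\varepsilon$.

**Example 3.3.** A pit of depth $d$ with exit $\top$ has all values $0$ and satisfies $T(\varepsilon)=\Theta(\varepsilon^{-d})$. The case $d=1$ is the game of the introduction.

### 3.3. One bit of memory

This slowdown is caused by giving up the last bit of memory. Two-state strategies with randomised updates are familiar from Markov decision processes [BBC+11]. Here we let the gifts trigger the update.

**Proposition 3.4.** *Min has a $0$-optimal strategy with two memory states and randomised updates, of duration at most $n(nC+1)$.*

*Proof.* Min starts with $\sigma^1$. After each gift, she switches permanently to $\sigma^2$ with probability $1/(nC)$. Let $\Gamma$ count the gifts made while she follows $\sigma^1$. The probability $s$ of ever switching is $\mathbb E[\Gamma]/(nC)$, so $\mathbb E[\Gamma]\le nC$. The play has length at most $n(\Gamma+1)$, and its expected reduced weight is at most $-\mathbb E[\Gamma]+nCs=0$. ∎

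## 4. The exponent of a game

**Theorem 4.1.** *There are $c>0$ and a rational $\kappa\in[0,k]$ such that $T(\varepsilon)\sim c\,\varepsilon^{-\kappa}$. For $\varepsilon\le1$, the infimum defining $T(\varepsilon)$ is attained and is at most $n\,(k(C+1)/\varepsilon)^k$.*

We use three standard facts [BCR98, vdD98]. Sets that are first-order definable over the real field are semi-algebraic. A semi-algebraic family of non-empty sets has a semi-algebraic selection. A semi-algebraic function of $\varepsilon\in(0,1)$ either vanishes near $0$ or is equivalent to $c\,\varepsilon^x$ with $c\ne0$ and $x\in\mathbb Q$.

*Proof.* As in [MPR25], we superpose two strategies. Let $\eta$ follow $\sigma^2$ with probability $q=\varepsilon/(k(C+1))$, and $\sigma^1$ otherwise. From any vertex, the play ends within $n$ steps with probability at least $q^k$. Hence $\mathsf{dur}(\eta)\le nq^{-k}$.

The edges of $\sigma^1$ and the tight edges of Max form an acyclic graph. Let $m(v)$ be the largest number of vertices of Min on a path from $v$ in this graph, and let $h=\varepsilon m/k$. Then (H2) holds. The right-hand side of (H1) is at most $h(u)-\varepsilon/k+q(C+1)=h(u)$. So $\eta$ is $\varepsilon$-optimal.

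For fixed $\varepsilon$ and $\tau$, the triples $(\eta,h,t)$ of Lemma 3.2 form a compact set, so the infimum is attained. The same lemma shows that $T$ is semi-algebraic on $(0,1)$. We conclude with $1\le T(\varepsilon)=O(\varepsilon^{-k})$. ∎

We call $\kappa$ the *exponent* of the game. By Example 3.3, the bound $\kappa\le k$ is sharp.

We now describe $\kappa$ using only orders of magnitude. A *monomial* is the function $0$ or a function $\varepsilon^x$ with $x\in\mathbb Q$. Monomials are totally ordered by comparison on $(0,1)$.

Let $N=|L\setminus L_T|$. A *ranking* $\pi$ sends the targets to $0$, and the other vertices bijectively to $\{1,\dots,N\}$. A *scale* is a ranking together with monomials $g_1,\dots,g_N$, where $g_i$ stands for the distance between ranks $i-1$ and $i$. For an edge $e=(u,v)$, and with $\max\emptyset=0$, we let
$$\mathsf{down}(e)=\max\{g_i\mid\pi(v)<i\le\pi(u)\},\qquad \mathsf{up}(e)=\max\{g_i\mid\pi(u)<i\le\pi(v)\}.$$
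Let $\chi_e$ be $1$ if $e$ is costly, and $0$ otherwise.

**Definition 4.2.** A *profile of degree $\lambda$* consists of a monomial $p_e$ for each edge of Min, a scale $(\pi_h,g^h)$ with all $g^h_i\le\varepsilon$, and a scale $(\pi_t,g^t)$ with all $1\le g^t_i\le\varepsilon^{-\lambda}$. Every edge of Max must decrease $\pi_t$, and every tight edge $e$ of Max must have $\mathsf{up}_h(e)=0$. At each vertex of Min, with $e$ ranging over the outgoing edges, we require $\max_ep_e=1$ and
$$\max_e\,p_e\,\mathsf{down}_h(e)\ \ge\ \max_e\,p_e\max(\mathsf{up}_h(e),\chi_e),\tag{2}$$
$$\max_e\,p_e\,\mathsf{down}_t(e)\ \ge\ \max_e\,p_e\max(\mathsf{up}_t(e),1).\tag{3}$$

**Proposition 4.3.** *For rational $\lambda\ge0$, we have $\kappa\le\lambda$ if and only if there is a profile of degree $\lambda$.*

*Proof.* Suppose $\kappa\le\lambda$. Choose $(\eta,h,t)$ as in Lemma 3.2, semi-algebraically in $\varepsilon$, with $h\le\varepsilon$ and $t\le T(\varepsilon)$. For all small $\varepsilon$, two fixed rankings $\pi_h$ and $\pi_t$ sort $h$ and $t$ in non-decreasing order. Replace $t$ by $(N+1)t+\pi_t$. This preserves (D1), (D2) and the bound $O(\varepsilon^{-\lambda})$, and makes consecutive values of $t$ differ by at least $1$.

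Let $p_e$ be the leading monomial of $\eta(e)$. Let $g^h_i$ and $g^t_i$ be the leading monomials of the differences between consecutive values of $h$ and of $t$. Condition (H1) can be written
$$\sum_{e=(u,v)}\eta(e)\,(h(u)-h(v))^+\ \ge\ \sum_{e=(u,v)}\eta(e)\,\big(r(e)+(h(v)-h(u))^+\big).\tag{4}$$
The leading monomial of a sum of non-negative terms is the largest of their leading monomials. So (4) gives (2). Likewise, (D1) is (4) with $t$ and $1$ in place of $h$ and $r(e)$, and gives (3). The conditions on Max follow from (H2) and (D2).

Conversely, take a profile, and let $\eta$ be proportional to the $p_e$ at each vertex. To absorb the constants, we enlarge the lower distances. With $K=n(C+N)$, let
$$h(v)=\sum_{i\le\pi_h(v)}K^{N+1-i}g_i^h,\qquad t(v)=\sum_{i\le\pi_t(v)}K^{N+1-i}g_i^t .$$
Conditions (H2) and (D2) are immediate. Let $u\in L_{\mathsf{Min}}$, let $j=\pi_h(u)$, and let $\mu$ be the left-hand side of (2). With $p_e$ in place of $\eta(e)$, the left-hand side of (4) is at least $K^{N+1-j}\mu$. By (2), the right-hand side is at most
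$$n\,(C+NK^{N-j})\,\mu\le K^{N+1-j}\mu .$$
Hence (H1) holds, and the same computation derives (D1) from (3). Thus $T(NK^N\varepsilon)\le NK^N\varepsilon^{-\lambda}$ for small $\varepsilon$, and $\kappa\le\lambda$. ∎

## 5. The only exponents below two are zero and one

The first gap separates the games that have an optimal memoryless strategy, which are characterised in [MPR25, Section 7.2], from the others.

**Proposition 5.1.** *Suppose that, using only tight edges, Min can force a visit to $L_T$ from every vertex against an unrestricted Max. Then $T(\varepsilon)\le n$. Otherwise, $T(\varepsilon)\ge1/\varepsilon$ for all $\varepsilon\le1$.*

*Proof.* In the first case, a memoryless deterministic strategy that does so is optimal and ends within $n$ steps.

Otherwise, let $Y$ be the set of vertices from which Min fails. Take an $\varepsilon$-optimal $\eta$ and a function $t$ satisfying (D1) and (D2). Let $u$ minimise $t$ on $Y$. A vertex of Max in $Y$ has a successor in $Y$, so $u$ belongs to Min by (D2). Its tight edges stay in $Y$ and do not decrease $t$. Then (D1) and (1) give $1\le\varepsilon\,t(u)$. ∎

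The second gap comes from a decomposition of the graph.

**Definition 5.2.** Let $L_T\subseteq Z\subseteq L$. A non-empty set $X\subseteq L\setminus Z$ is a *layer over $Z$* if, from every vertex of $X$, Min can force a visit to $Z$ without leaving $X\cup Z$, in each of the following games:

- the *tight game*, where both players use only tight edges;
- the *exit game*, where Max uses any edge, and Min uses tight edges and edges that end in $Z$.

**Theorem 5.3.** *The following are equivalent:*

1. *$T(\varepsilon)\le(1-\varepsilon)/(n\varepsilon^2)$ for some $\varepsilon\in(0,1)$;*
2. *there is a layer over every $Z$ with $L_T\subseteq Z\subsetneq L$;*
3. *$L\setminus L_T$ has a partition $X_1,\dots,X_s$ in which each $X_i$ is a layer over $L_T\cup X_1\cup\dots\cup X_{i-1}$;*
4. *$\kappa\le1$.*

*In particular, $\kappa<2$ implies $\kappa\le1$.*

*Proof.* Item 3 follows from item 2 by iteration. Item 1 holds for small $\varepsilon$ whenever $\kappa<2$, and so follows from item 4. Two implications remain.

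**Item 1 implies item 2.** Take $(\eta,h,t)$ from Lemma 3.2, with $h\le\varepsilon$ and $t\le(1-\varepsilon)/(n\varepsilon^2)$. Redefine $h$ and $t$ to be $0$ on $Z$. The four conditions remain true at vertices outside $Z$, since their right-hand sides can only decrease.

Sort $L\setminus Z$ by increasing $t$. Let $X$ be the longest initial segment in which consecutive values differ by less than $1/(n\varepsilon)$. For every $u\in X$,
$$t(u)-t(v)<1/\varepsilon\qquad\text{if }v\notin Z,\tag{5}$$
$$t(v)-t(u)\ge1/(n\varepsilon)\qquad\text{if }v\notin X\cup Z.\tag{6}$$
By (6), an edge from $X$ that decreases $t$ ends in $X\cup Z$. By (D2), this applies to every edge of Max from $X$.

Consider the exit game. Suppose that a vertex $u\in X$ of Min has neither an edge to $Z$ nor a tight edge that decreases $t$. Then only costly edges contribute positively to $\sum_v\eta(u,v)(t(u)-t(v))$. By (1) and (5), this sum is less than $1$, contradicting (D1). So Min can make $t$ decrease strictly at every step until $Z$ is reached.

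For the tight game, we combine the two certificates into
$$\Phi=h+n\varepsilon^2t .$$
Our bound on $t$ gives $0\le\Phi\le1$. Every tight edge of Max from $X$ strictly decreases $\Phi$. At a vertex $u\in X$ of Min, (H1) and (D1) give
$$\textstyle\sum_v\eta(u,v)\,\big(r(u,v)+\Phi(v)\big)\le\Phi(u)-n\varepsilon^2 .$$
So some edge $(u,v)$ has $r(u,v)+\Phi(v)<\Phi(u)$. This edge is tight, because $0\le\Phi\le1$. It ends in $X\cup Z$, because otherwise (6) would give $\Phi(v)-\Phi(u)\ge-\varepsilon+\varepsilon=0$. So Min can make $\Phi$ decrease strictly, staying in $X$, until $Z$ is reached. Hence $X$ is a layer.

**Item 3 implies item 4.** We build a profile of degree $1$. At a vertex $u$ of Min, let $e_u$ and $f_u$ be the edges chosen by attractor strategies in the tight game and in the exit game of its layer.

Both rankings list the layers in the order $X_1,\dots,X_s$. Within a layer, $\pi_h$ follows the attractor distance in the tight game, and $\pi_t$ follows the attractor distance in the exit game. Thus $e_u$ and the tight edges of Max decrease $\pi_h$, while $f_u$ and all edges of Max decrease $\pi_t$.

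Let $p_{e_u}=1$. Let $p_{f_u}$ be $1$ if $f_u$ is tight, and $\varepsilon$ otherwise. All other $p_e$ are $0$. Let $g^h_i=\varepsilon$ for all $i$. Let $g^t_i$ be $1/\varepsilon$ if $i$ is the lowest rank of a layer, and $1$ otherwise.

In (2), the edge $e_u$ makes the left-hand side at least $\varepsilon$, and the right-hand side is at most $\varepsilon$. In (3), the edge $f_u$ makes the left-hand side at least $1$: if it is costly, it leaves the layer downwards, so $\mathsf{down}_t(f_u)=1/\varepsilon$. The right-hand side is $1$, since neither edge enters a higher layer. Proposition 4.3 concludes. ∎

## 6. Every rational number from two onwards is an exponent

**Theorem 6.1.** *For all integers $d,P,Q\ge1$, there is an SPG with weights in $\{-1,0,1\}$, all values $0$, and exponent*
$$\kappa_0=d+1+\frac P{P+Q}.$$

These numbers are exactly the non-integer rationals above $2$. Example 3.3 provides the positive integers, and a game with one edge provides $0$. With Section 5, this proves the second item of Theorem 1.1.

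**The game.** It contains a vertex $s$ of Max and the following parts:

- a pit of depth $d$ with exit $s$;
- a ladder of height $1$ with entry $c$, base $c'$ and exit $\top$;
- a ladder of height $2$ with entry $w$, base $w'$ and exit $\top$;
- *gates* $g_{ij}\in L_{\mathsf{Min}}$ and vertices $m_{ij}\in L_{\mathsf{Max}}$, for $1\le i\le P$ and $1\le j\le Q$.

At $g_{ij}$, Min has two tight edges: she *passes* to $m_{ij}$ or *blocks* by going to $s$. The remaining edges of Max are as follows.

| vertex | tight edges to | gifts to |
|---|---|---|
| $s$ | $c$ | $w$ |
| $c'$ | every $g_{1j}$ | the pit |
| $w'$ | | every $g_{i1}$ |
| $m_{ij}$ | $g_{i+1,j}$ if $i<P$ | $g_{i,j+1}$ if $j<Q$; the pit if $j=Q$ |

Lemma 2.1 applies with $X=0$. Min passes at all gates, and in the ladders she takes the tight edges for (b) and the costly edges for (c).

Min would like to pass along the columns, so that tight plays rarely return to $c$. She would like to block along the rows, since they lead to the pit. The exponent is the best compromise between the two.

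*Proof of Theorem 6.1.* Let $\varepsilon\le1/3$ and $p=\varepsilon^{1/(P+Q)}$.

**Lower bound.** Let $\eta$ be memoryless and $\varepsilon$-optimal, and let $p_{ij}$ be its probability of passing at $g_{ij}$. Set
$$\alpha=\min_j\prod_ip_{ij},\qquad\beta=\max_i\prod_jp_{ij},\qquad\text{so that}\qquad\alpha^Q\le\prod_{i,j}p_{ij}\le\beta^P .$$
Let $q\le\varepsilon$ be the probability of the costly edge at $c$.

First, Max can repeat the cycle through $c$, $c'$, the pit and $s$. This shows that $q>0$. He obtains $(1-q)/q$ stays in the pit on average, so
$$\mathsf{dur}(\eta)\ge\varepsilon^{-d}/(2q).\tag{7}$$

Second, Max can play tightly from $c$. He descends a column that realises $\alpha$, returns to $c$ after a block, and stops if all $P$ gates are passed. Each lap ends the play with weight $1$ with probability $q$, and with weight $0$ with probability at most $\alpha$. Hence $q/(q+\alpha)\le\varepsilon$, which gives $q\le2\varepsilon\alpha$. With (7),
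$$\mathsf{dur}(\eta)\ge\varepsilon^{-d-1}/(4\alpha).\tag{8}$$

Third, Max can cycle through $s$, $w$, $w'$ and a row that realises $\beta$, entering the pit whenever the row is passed. The ladder at $w$ is climbed with probability at most $\varepsilon^2$, so he makes at least $\varepsilon^{-2}/2$ attempts at the row on average. Hence
$$\mathsf{dur}(\eta)\ge\beta\,\varepsilon^{-d-2}/2.\tag{9}$$

If $\alpha\le p^P$, then (8) gives $\mathsf{dur}(\eta)\ge\varepsilon^{-\kappa_0}/4$. Otherwise $\beta>p^Q$, and (9) gives $\mathsf{dur}(\eta)\ge\varepsilon^{-\kappa_0}/2$.

**Upper bound.** Let Min pass with probability $p$ at every gate. She takes the costly edge at $c$ with probability $q=\varepsilon p^P$, and every other costly edge with probability $\varepsilon$.

Against any strategy of Max, the expected numbers of visits to $c$ and $w$ are at most $1/q$ and $\varepsilon^{-2}$. Cut the play at these visits. Each piece, including the initial one, has a bounded number of steps outside the pit and at most one stay in it. A piece that starts at $w$ enters the pit only if Min passes the first $Q$ gates that it meets. The duration is therefore
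$$O\big(\varepsilon^{-d}/q+\varepsilon^{-2}(1+p^Q\varepsilon^{-d})\big)=O(\varepsilon^{-\kappa_0}).$$

Now let Max play tightly. The pit and the ladder at $w$ can only be visited at the start of the play, which contributes at most $2\varepsilon$ to the expected weight. After each visit to $c$, the play never returns there with probability at least $p^P$. So $c$ contributes at most $qp^{-P}=\varepsilon$. By Lemma 3.2, the strategy is $3\varepsilon$-optimal. ∎

**Example 6.2.** For $d=P=Q=1$, the exponent is $5/2$. By (8) and (9), memoryless $\varepsilon$-optimal strategies of duration $O(\varepsilon^{-5/2})$ must pass the unique gate with probability $\Theta(\sqrt\varepsilon)$, although both of its edges are tight.

## 7. The complexity of the exponent

We prove the third item of Theorem 1.1, starting with the two algorithms.

**Proposition 7.1.** *Given the values, one can determine in polynomial time whether $\kappa=0$, $\kappa=1$ or $\kappa\ge2$. Given a game and a rational $\lambda\geq 0$, deciding $\kappa\le\lambda$ is in NP.*

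*Proof.* By Proposition 5.1, one attractor computation tests $\kappa=0$.

To find a layer over $Z$, start with $X=L\setminus Z$. Repeatedly delete the vertices from which Min loses one of the two games of Definition 5.2 for the current $X$. Winning is monotone in $X$, so no vertex of a layer is ever deleted. The final set is thus a layer if one exists, and is empty otherwise. Starting from $Z=L_T$, keep adding layers to $Z$. If $L$ is exhausted, item 3 of Theorem 5.3 holds and $\kappa\le1$. If not, item 2 fails and $\kappa\ge2$.

For membership in NP, guess the values and check them with Lemma 2.1. Then guess the two rankings of a profile, and which of its monomials are zero. At each vertex of Min, guess an edge with $p_e=1$ and the terms that attain the left-hand maxima in (2) and (3). The remaining conditions form a polynomial-size system of linear inequalities in the exponents of the non-zero monomials. Its feasibility over $\mathbb Q$ is decidable in polynomial time. ∎

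**Theorem 7.2.** *Fix integers $d,R\ge1$. From a 3-CNF formula, one can build in polynomial time an SPG with weights in $\{-1,0,1\}$ and all values $0$, such that $\kappa\le d+1$ if the formula is satisfiable, and $\kappa\ge d+1+R/(R+3)$ otherwise.*

For a rational $\lambda\ge2$, take $d=\lfloor\lambda\rfloor-1$ and $R$ with $R/(R+3)>\lambda-\lfloor\lambda\rfloor$. This gives the NP-hardness of $\kappa\le\lambda$.

*Proof.* Take $R$ copies of the formula. From Section 6, keep the vertex $s$, the pit of depth $d$ with exit $s$, and the ladder at $w$.

For each occurrence $o$ of a literal in each copy, add a ladder of height $1$ with entry $c_o$, base $c'_o$ and exit $\top$. We call $c_o$ a *toll*, positive or negative according to the literal. Add also a gate $g_o$, where Min passes to $m_o$ or blocks to $b_o$ along tight edges. The remaining edges of Max are as follows.

| vertex | tight edges to | gifts to |
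|---|---|---|
| $s$ | | $w$ and every toll |
| $w'$ | | the first gate of every clause of every copy |
| $c'_o$ | $g_o$ | the pit |
| $m_o$ | the positive tolls of the next copy, if any | the next gate of the clause; the pit if $o$ is last |
| $b_o$, $o$ positive | the negative tolls of the same variable and copy | $s$ |
| $b_o$, $o$ negative | the positive tolls of the first copy | $s$ |

Lemma 2.1 applies with $X=0$ and the same strategies as in Section 6. Let $\varepsilon$ be small.

**Satisfiable formulas.** Fix a satisfying assignment. Min blocks at true literals, passes at false ones, and takes each costly edge with probability $\varepsilon$.

The expected number of visits to all tolls together is at most $1/\varepsilon$, and to $w$ at most $\varepsilon^{-2}$. Cut the play at these visits. Each piece has a bounded number of steps outside the pit and at most one stay in it. A piece that starts at $w$ avoids the pit, since every clause has a true literal. So the duration is $O(\varepsilon^{-d-1}+\varepsilon^{-2})=O(\varepsilon^{-d-1})$.

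Now let Max play tightly. After a block at a positive literal, the next gate carries its negation, where Min passes. So, from a positive toll onwards, the play visits at most two tolls per copy and never returns to an earlier copy. Before the first positive toll, it visits at most one toll. A play that starts in the pit or in the ladder at $w$ visits no toll, and has expected weight at most $2\varepsilon$. By Lemma 3.2, the strategy is $(2R+1)\varepsilon$-optimal.

**Unsatisfiable formulas.** Let $\eta$ be memoryless and $\varepsilon$-optimal, and let $p=\varepsilon^{1/(R+3)}$. Call an occurrence *closed* if $\eta$ passes its gate with probability at most $p$.

Suppose that some clause of some copy has no closed occurrence. Max cycles through $s$, $w$, $w'$ and this clause. As in (9), we get $\mathsf{dur}(\eta)\ge p^3\varepsilon^{-d-2}/2$.

Otherwise, every clause has a closed occurrence. Since the formula is unsatisfiable, each copy $j$ contains closed occurrences $o_j^+$ and $o_j^-$ of a variable and of its negation. Let Max play tightly from the toll of $o_1^+$. In copy $j$ he tries $o_j^+$ and, if it is blocked, $o_j^-$. If both are blocked, he starts a new lap at the toll of $o_1^+$. If one is passed, he moves to copy $j+1$, or stops if $j=R$.

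A lap ends the play with weight $0$ with probability at most $(2p)^R$. It ends the play with weight $1$ with probability at least $q$, the probability of the costly edge at the first toll. As in Section 6, this gives $q\le2\varepsilon(2p)^R$. Max can also cycle through this toll, its base, the pit and $s$, so (7) holds. Hence $\mathsf{dur}(\eta)\ge\varepsilon^{-d-1}(2p)^{-R}/4$.

In both cases, $\mathsf{dur}(\eta)=\Omega(\varepsilon^{-d-1-R/(R+3)})$. ∎

## 8. The timed setting: divergent weighted timed games

A WTG is played on a timed automaton whose locations and transitions carry integer weights. The owner of a location chooses a delay and a transition whose guard holds after that delay. The weight of the move is the delay times the weight of the location, plus the weight of the transition. The game is *divergent* if, for every cycle of the region game, the plays that follow it all have weight at least $1$ or all have weight at most $-1$ [BMR17].

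We use the smooth stochastic strategies of [MPR25]. Given an initial configuration, we define $T(\varepsilon)$ as in Definition 3.1, with the reachable configurations in place of the vertices. The length of a play is still its number of transitions.

**Theorem 8.1.** *Let $d\ge0$ and $2\le a\le b$ be integers, and let $\gamma=\log a/\log(ab)$. There is a divergent WTG with five clocks, whose reachable configurations have finite values, such that $T(\varepsilon)=\Theta(\varepsilon^{-d-\gamma})$.*

Taking $a=b$ gives the exponents $1/2$ and $3/2$. Taking $d=0$, $a=2$ and $b=3$ gives the irrational exponent $\log2/\log6$.

### 8.1. The game

We store numbers in clocks and convert them into weights, with modules in the style of [BBM06]. There are three *registers* $x_1,x_2,x_3$, a spare clock $y$ and a timer $z$. Every guard requires all clocks to be at most $2$. A location is *urgent* if its transitions require $z=0$. Unspecified weights are $0$.

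A *period* consists of two successive locations of Min. It is entered with $z=0$. It is left, resetting $z$, when $z=2$ and all other clocks are below $2$. In both locations, self-loops reset any clock other than $z$ when it equals $2$. A period thus restores the values of these clocks, unless they are reset in another way. We use two kinds of periods.

- In a *choosing period*, Min moves to the second location at any moment, resetting $y$. She can thus give $y$ any final value in $[0,2)$.
- In a *charging period* for a clock $x$ and an integer $\ell$, the move to the second location replaces the self-loop that resets $x$. The second location has weight $\ell$. The period then costs $\ell$ times the initial value of $x$.

Let $A$ be an affine function of $y$ and the registers, with integer coefficients. The instruction $\mathsf{update}(x_i,A)$ consists of a choosing period, followed by an urgent location where Max has three options:

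- go to the target;
- go to the target through charging periods and a last transition, with total weight $A$;
- *continue*, with weight $-B$, where $B=d+2a$.

If he continues, $x_i$ and $y$ exchange roles, which is recorded in the location. The play then enters a pit of depth $d$, whose locations are urgent and whose gift has weight $-B$. Its exit is the next instruction. For $d=0$, the pit is omitted. We call $\max(A,0)$ the *fine* of the update.

The game is the following program. The locations $S$, $U$ and $V$ are urgent and belong to Min. The play starts in $S$ with all clocks at $0$, and every transition to $S$ resets all clocks.

- $S$: run $\mathsf{update}(x_1,\,y)$ and $\mathsf{update}(x_2,\,y-1)$, and go to $U$.
- $U$: go to $S$; or, if $x_1\ge1$, go to $V$; or run $\mathsf{update}(x_1,\,y-bx_1)$ and $\mathsf{update}(x_2,\,ay-x_2)$, and return to $U$.
- $V$: go to $S$; or, if $x_3\ge1$, go to the target; or run $\mathsf{update}(x_3,\,y-x_3-x_2)$, and return to $V$.

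A period allows only boundedly many transitions, so it contains no cycle of the region game. Every other cycle avoids the charging periods and contains a transition of weight $-B$. It has at most $d$ transitions of weight $1$ for each of these. The game is therefore divergent.

### 8.2. Proof of Theorem 8.1

For a play that starts outside the charging periods, define its *exposure* as the weight collected before the first location of Max, plus the fine there, if any. Max obtains the exposure by ending the game at his first opportunity. He cannot obtain more: fines are below $2a$, so each weight $-B$ offsets everything collected before the next one or the end of the play.

Min can always force the target, and choosing $y=0$ never incurs a fine. So all values are finite. They equal $0$, except when $y$ has been chosen and Max has not yet continued. In those configurations, all strategies of finite duration achieve the value. Thus a memoryless strategy of finite duration is $\varepsilon$-optimal exactly when its expected exposure from every other configuration is at most $\varepsilon$. In that case, each update has expected fine at most $\varepsilon$, and (1) holds in the pits.

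Let $\alpha=\log a/\log b\le1$, so that $\gamma=\alpha/(1+\alpha)$. Let $\varepsilon$ be small.

**Lower bound.** Fix a memoryless $\varepsilon$-optimal strategy, and let Max never end the game. Let $M=\lfloor\varepsilon^{-\gamma}/9\rfloor$ and $E=2M\varepsilon\le1/2$. By Markov's inequality, with probability at least $1/2$ the fines of the first $M$ updates sum to at most $E$. We claim that the play then has more than $M$ updates.

Suppose instead that it reaches the target after at most $M$ updates. Let $j$ be the number of loops at $U$ after the last visit to $S$. On entering $V$,
$$1\le x_1\le b^jE,\qquad\text{and hence}\qquad x_2\le a^{-j}+E\le2E^\alpha .$$
Moreover, $ME^\alpha=2^\alpha M^{1+\alpha}\varepsilon^\alpha\le2/9$. At the end of the play we thus have
$$x_3\le Mx_2+E\le4/9+1/2<1,$$
a contradiction.

So there are at least $M/2$ updates on average. Each one, with its pit, takes at least $\varepsilon^{-d}$ expected steps. The duration is $\Omega(\varepsilon^{-d-\gamma})$.

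**Upper bound.** Let $\delta=\varepsilon^{1-\gamma}$. Min plays as follows.

- In the first update of $S$, she chooses $y=\delta$ with probability $\varepsilon^\gamma$, and $y=0$ otherwise. All clocks are $0$ there, so this takes a single move.
- In every other update, she chooses the largest $y\le1$ with no fine. She can read the registers from the differences between the clocks and $z$, modulo $2$. If the right moment has already passed, she resets $y$ at once, which also incurs no fine.
- At $U$, she goes to $V$ if possible. Otherwise she loops if $x_1\ge\delta$, and goes to $S$ if not.
- At $V$, she goes to the target if possible. Otherwise she loops if $x_2\ge\varepsilon^\gamma/a$, and goes to $S$ if not.
- In the pits, she takes each costly edge with probability $\varepsilon$.

This strategy is memoryless. It is smooth because its delays are piecewise affine. The first update has expected fine $\varepsilon$, so the expected exposure is at most $3\varepsilon$ wherever this is required.

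From any configuration, the play reaches $S$ or the target within $O(\log(1/\varepsilon)+\varepsilon^{-\gamma})$ updates. From $S$, the choice $y=0$ leads back to $S$ after two updates. The choice $y=\delta$ leads to $j=\lceil\log_b(1/\delta)\rceil$ loops at $U$. At that point $x_2=a^{-j}\ge\delta^\alpha/a=\varepsilon^\gamma/a$, and the target is reached after $O(\varepsilon^{-\gamma})$ further updates.

The expected number of updates is thus $O(\varepsilon^{-\gamma})$, and each takes $O(\varepsilon^{-d})$ expected steps. ∎

## 9. Discussion

In an SPG with finite values, the time needed to emulate memory up to $\varepsilon$ is bounded, linear in $1/\varepsilon$, or of a rational order at least $2$. The first two cases are recognised by attractor computations once the values are known. From exponent $2$ onwards, Min must balance her tight edges against one another, which produces both the fractional exponents and the NP-hardness. A designer who can afford one bit with randomised updates avoids these difficulties.

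Our proof of the second gap uses that optimality and duration are measured from all vertices. We do not know the set of exponents when a single initial vertex is fixed. For divergent WTGs, Theorem 8.1 gives examples but no classification. We leave open whether $\log T(\varepsilon)/\log(1/\varepsilon)$ always converges there, and how many clocks are needed to break the gaps.

## References

- [BBC+11] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Two views on multiple mean-payoff objectives in Markov decision processes. *LICS*, 2011.
- [BBM06] P. Bouyer, T. Brihaye, N. Markey. Improved undecidability results on weighted timed automata. *Information Processing Letters* 98(5), 2006.
- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [BGHM17] T. Brihaye, G. Geeraerts, A. Haddad, B. Monmege. Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games. *Acta Informatica* 54(1), 2017.
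- [BK76] T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research* 1(3), 1976.
- [BMR17] D. Busatto-Gaston, B. Monmege, P.-A. Reynier. Optimal reachability in divergent weighted timed games. *FoSSaCS*, 2017.
- [BT91] D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3), 1991.
- [CdAH04] K. Chatterjee, L. de Alfaro, T. A. Henzinger. Trading memory for randomness. *QEST*, 2004.
- [CHP08] K. Chatterjee, T. A. Henzinger, V. S. Prabhu. Trading infinite memory for uniform randomness in timed games. *HSCC*, 2008.
- [CRR14] K. Chatterjee, M. Randour, J.-F. Raskin. Strategy synthesis for multi-dimensional quantitative objectives. *Acta Informatica* 51, 2014.
- [FM13] S. K. S. Frederiksen, P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. *Reachability Problems*, 2013.
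- [HKM09] K. A. Hansen, M. Koucký, P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.
- [MPR25] B. Monmege, J. Parreaux, P.-A. Reynier. Playing stochastically in weighted timed games to emulate memory. *Logical Methods in Computer Science* 21(1), article 19, 2025.
- [vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
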